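# Selecting the Most Conflicting Committee: Exact Thresholds for Fixed-Parameter Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

Conflictual voting rules select the pair of candidates on which voters disagree the most. We study their extension to committees of size $k$ that maximize the smallest score of a pair. We consider the rules whose score is a symmetric, monotone, homogeneous function $F$ of the total rank advantages that two candidates have over each other, vanishing exactly on non-conflicting pairs. Provided that values of $F$ can be compared efficiently and $\mathrm{FPT}\neq\mathrm{W}[1]$, the best approximation factor achievable in time $f(k)\cdot\mathrm{poly}$ is exactly $1+\kappa(F)$, where $\kappa(F)=\sup_y F(1,y)/F(1,1)$. For MaxSwap this factor is $2$, and we attain it in near-linear time for every fixed $k$. Under the same complexity assumption, MaxNash, MaxSum, and MaxPolar admit no constant factor. For MaxSwap scores we also obtain a fixed-parameter $(2+\varepsilon)$-approximation for many objectives that evaluate the whole committee, including all ordered weighted averages of the pair scores.

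## 1 Introduction

A disagreement within a society is rarely confined to two options. A debate may need five speakers, each of whom divides the audience against each of the others. A deliberation may need several proposals, no two of which can be ranked without substantial opposition. In such cases we look for a whole committee of mutually conflicting candidates.

Delemazure et al. (2024) introduced *conflictual voting rules* for committees of size two. Their rules, MaxSum, MaxNash, MaxSwap, and MaxPolar, score every pair of candidates and select a pair with the highest score. They left larger committees open and named two approaches: to maximize the smallest score of a pair in the committee, or to evaluate the committee as a whole. With $m$ candidates and $k$ seats, either can be carried out by inspecting about $m^k$ committees. We ask which notions of conflict allow one to find a good committee without the exponent growing with $k$.

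Two classical problems mark the ends of this task. If we only ask that every pair be conflicting, then we seek an antichain of the Pareto order, which can be found through matchings (Dilworth, 1950; Fulkerson, 1956). If scores formed a metric, then a greedy algorithm would achieve the factor $2$, which is optimal for metrics unless $\mathrm P=\mathrm{NP}$ (Tamir, 1991; Ravi et al., 1994). Neither method suffices here. Antichains ignore the strength of conflict. Scores are also far from a metric, since a candidate ranked first by everyone has score zero with all others, however much these conflict with each other.

The closest result is by Kumpulainen et al. (2024), who study max-min diversification with asymmetric distances. Their polynomial-time algorithm applies to MaxSwap and gives the factor $6k$. We use time exponential in $k$ and an order that elections provide, and we obtain the optimal constant. Our algorithm borrows two ideas. Splitting a topological order in the middle was used by Abboud et al. (2016) to approximate the farthest *pair* in an acyclic digraph. Keeping a short list of partial solutions that can replace all others goes back to the representative families of Monien (1985).

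Other work on disagreement in elections measures the polarization of a whole profile (Faliszewski et al., 2023) or the divisiveness of a single candidate (Colley et al., 2023; Endriss, 2025), or asks how to elicit such measures (Ouaguenouni et al., 2026). We know of no earlier approximation results for conflictual committees.

| Rule | $\kappa$ | Best factor in FPT time | Matching domination | Balance preference |
|---|---|---|---|---|
| MaxSwap | $1$ | $2$ | ✗ | ✓ |
| MaxHarmonic (new) | $2$ | $3$ | ✓ | ✓ |
| Max-$F_q$ (new) | $2^{1/q}$ | $1+2^{1/q}$ | ✓ | ✓ |
| MaxNash | $\infty$ | $m^{1-\varepsilon}$ is impossible | ✓ | ✓ |
| MaxSum | n/a | $m^{1-\varepsilon}$ is impossible | ✓ | ✗ |
| $p$-MaxPolar | n/a | $m^{p-\varepsilon}$ is impossible | ✓ | ✗ |

*Table 1: Approximability of the smallest pair score, assuming $\mathrm{FPT}\ne\mathrm W[1]$. The axiomatic entries for the four earlier rules are due to Delemazure et al. (2024).*

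**Our Contributions.** We place MaxSwap and MaxNash in a common family of rules and associate with each rule one number, its *amplification* $\kappa$ (Section 3). It measures how much one side of a conflict can raise the score while the other side stays fixed. Our main result is that $1+\kappa$ is the exact threshold for fixed-parameter approximation, provided that scores can be compared efficiently and $\mathrm{FPT}\ne\mathrm W[1]$ (see Table 1).

Section 4 gives the algorithm and extends it, for MaxSwap scores, to objectives that evaluate the whole committee. Section 5 gives the matching lower bound and shows that the other three earlier rules are hard to approximate even within polynomial factors. In Section 6 we show that the five axioms that Delemazure et al. established for MaxNash are compatible with factors arbitrarily close to $2$.

## 2 Preliminaries

An election consists of a set $C$ of $m$ candidates and a set $V$ of $n$ voters, each with a strict ranking of $C$. We write $\#X$ for the size of a set $X$, $v(a)$ for the position of $a$ in vote $v$, and $v(ab)=v(b)-v(a)$. The voters who prefer $a$ to $b$ form the set $V^{a\succ b}$. The *advantage* of $a$ over $b$ is the integer

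$$D(a,b)=\sum_{v\in V^{a\succ b}}v(ab)=\sum_{v\in V}\max(0,v(ab))\le nm .$$

A pair $\{a,b\}$ is *conflicting* if both of its advantages are positive. The rules of Delemazure et al. use the following scores.

- **MaxSwap:** $\min(D(a,b),D(b,a))$.
- **MaxNash:** $D(a,b)\cdot D(b,a)$.
- **MaxSum:** $\#V^{b\succ a}\,D(a,b)+\#V^{a\succ b}\,D(b,a)$.
- **$p$-MaxPolar**, for $p>0$: $\alpha\beta^p$, where $\alpha=\frac2n\min(\#V^{a\succ b},\#V^{b\succ a})$ and $\beta=\frac{D(a,b)+D(b,a)}{n(m-1)}$.

A committee is a set of $k$ candidates, where $2\le k\le m$. Unless stated otherwise, its *value* is the smallest score of a pair of its members, and $\mathrm{OPT}$ is the largest value of a committee. A *$\rho$-approximation* is a committee of value at least $\mathrm{OPT}/\rho$. An algorithm runs in *FPT time* if it takes $f(k)\cdot\mathrm{poly}(n,m)$ steps for a computable function $f$. Logarithms are binary.

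## 3 Properties of Conflict Scores

We first define the family of rules that we classify and state the main theorem. Then we prove the property of their scores on which the algorithm rests.

### 3.1 Conflict Functions and Amplification

MaxSwap and MaxNash both take a mean of the two advantages: the minimum and, after taking a square root, the geometric mean. We allow any mean that vanishes on non-conflicting pairs.

**Definition 1 (Conflict Function).** A *conflict function* is a function $F:\mathbb R_{\ge0}^2\to\mathbb R_{\ge0}$ that is symmetric, is nondecreasing in each argument, and satisfies
$$F(tx,ty)=tF(x,y)\ \text{ for } t>0,\qquad F(0,y)=0,\qquad F(1,1)=1.$$
The rule *Max-$F$* uses the score $s(a,b)=F(D(a,b),D(b,a))$. We call $F$ *efficient* if its values at two pairs of integers can be compared in polynomial time.

**Definition 2 (Amplification).** The *amplification* of $F$ is $\kappa(F)=\sup_{y\ge1}F(1,y)\in[1,\infty]$.

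If $\kappa=\kappa(F)$ is finite, then homogeneity and monotonicity give

$$\min(x,y)\le F(x,y)\le\kappa\min(x,y).\tag{1}$$

In particular, MaxSwap is the only rule in the family with amplification $1$.

**Example 1.** For an integer $q\ge1$, let $F_q(x,y)=\big((x^{-q}+y^{-q})/2\big)^{-1/q}$ for $x,y>0$, and let $F_q$ be zero otherwise. This is an efficient conflict function with amplification $2^{1/q}$. We call Max-$F_1$ the *MaxHarmonic* rule.

Suppose one voter prefers $a$ to $b$ by one position and another prefers $b$ to $a$ by $y$ positions. The MaxSwap score is $1$, the MaxHarmonic score is $2y/(1+y)<2$, and the geometric mean is $\sqrt y$, which is unbounded.

**Theorem 1.** *Let $F$ be a conflict function with amplification $\kappa$.*

*(a) If $F$ is efficient and $\kappa<\infty$, then a $(1+\kappa)$-approximation for Max-$F$ can be computed deterministically in time $2^{O(k^2\log k)}\mathrm{poly}(n,m)$. For MaxSwap, a $2$-approximation can be computed in time $nm\log(nm)\cdot(k\log m)^{O(k^2)}$.*

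*(b) For every constant $\rho$ with $1\le\rho<1+\kappa$, computing a $\rho$-approximation for Max-$F$ is NP-hard, and is W[1]-hard with parameter $k$. Under the Exponential Time Hypothesis (ETH), it cannot be done in time $f(k)(nm)^{o(k/\log k)}$. If $\kappa=\infty$, this holds for every constant $\rho\ge 1$.*

### 3.2 Relation to the Borda Order

Conflict scores violate the triangle inequality by an unbounded factor.

**Example 2.** In the profile $\{c\succ a\succ b,\ c\succ b\succ a\}$, every rule Max-$F$ has $s(a,c)=s(c,b)=0$ and $s(a,b)=1$.

Here $c$ has a higher Borda score than both $a$ and $b$. The inequality is restored, up to a constant, when the intermediate candidate lies between the other two.

From now on, $<$ denotes a fixed linear order of $C$ by nondecreasing Borda score. The difference $D(a,b)-D(b,a)=\sum_v v(ab)$ equals the Borda score of $a$ minus that of $b$. Hence $a\le b$ implies $D(a,b)\le D(b,a)$.

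**Lemma 1.** *Let $a\le c\le b$. The MaxSwap score satisfies $s(a,b)\le s(a,c)+s(c,b)$. If $F$ has finite amplification $\kappa$, then the score of Max-$F$ satisfies*
$$s(a,b)\le(1+\kappa)\max\big(s(a,c),s(c,b)\big).$$

*Proof.* Put $x_1=D(a,c)$, $y_1=D(c,a)$, $x_2=D(c,b)$, and $y_2=D(b,c)$, so that $x_i\le y_i$. Since $v(ab)=v(ac)+v(cb)$ for every voter, we have $D(a,b)\le x_1+x_2$ and $D(b,a)\le y_1+y_2$. This proves the first claim. For the second, it suffices to bound $F(x_1+x_2,y_1+y_2)$.

If $x_1=0$, then by (1) this value is at most $\kappa x_2\le\kappa F(x_2,y_2)$. The case $x_2=0$ is symmetric. Otherwise we may assume that $y_1/x_1\le y_2/x_2=:t$. Then $y_1+y_2\le t(x_1+x_2)$, and so
$$F(x_1+x_2,y_1+y_2)\le x_1F(1,t)+x_2F(1,t)\le\kappa x_1+F(x_2,y_2)\le\kappa F(x_1,y_1)+F(x_2,y_2).\qquad\square$$

## 4 Finding Conflictual Committees

By Lemma 1, we may replace a committee member with an earlier candidate that conflicts little with it. This does limited harm to its conflicts with the members that precede the replacement. We show that a short list of such replacements serves all committees at once.

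### 4.1 Substitutes

In this subsection, $s$ is any symmetric score with $s(a,a)=0$. Fix a threshold $\tau\ge0$ and numbers $w_{ij}$ for all *seats* $1\le i<j\le k$. For an interval $I$ of seats, an *$I$-tuple* is a sequence $(a_i)_{i\in I}$ of candidates that is strictly increasing in the order $<$. It is *full* if $I=\{1,\dots,k\}$.

**Definition 3 (Substitute).** Candidate $c$ *substitutes for* $a$ if $c\le a$ and $s(c,a)\le\tau$. One $I$-tuple substitutes for another if it does so in every seat.

**Definition 4 (Acceptable and Robust Tuples).** An $I$-tuple $(a_i)$ is *acceptable* if $s(a_i,a_j)>w_{ij}$ for all $i<j$ in $I$. It is *robust* if $s(a_i,c)>w_{ij}$ for all $i<j$ in $I$ and all candidates $c>a_i$ that substitute for $a_j$.

**Lemma 2.** *There is a deterministic algorithm with three possible outcomes:*

*(i) it finds $k$ candidates whose pair scores all exceed $\tau$;*

*(ii) it finds an acceptable full tuple;*

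*(iii) it correctly reports that no full tuple is robust.*

*It takes $m(k\log m)^{O(k^2)}$ steps, where comparing a score with $\tau$ or with some $w_{ij}$ counts as one step.*

The algorithm halves the Borda order. If the first half contains an acceptable tuple, then this one tuple substitutes for many tuples in the second half. Each remaining tuple has a member that conflicts with the candidate in the same seat, and we record that candidate as a *witness*. A seat that collects $k$ witnesses yields outcome (i), which limits the recursion.

*Proof.* We define a recursive procedure. A call receives:

- a *level* $\ell$ and an interval $B$ of at most $2^\ell$ candidates;
- a nonempty interval $I$ of seats;
- for each $i\in I$, a *domain* $U_i\subseteq B$ and a set $Z_i\subseteq C$ of witnesses.

We maintain the invariant that every member of $Z_i$ has score above $\tau$ with every other member of $Z_i$ and with every member of $U_i$.

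If $\#Z_i=k$ for some $i\in I$, the call stops the entire computation with outcome (i). Otherwise, if $\ell=0$, it returns the list of all $I$-tuples in $\prod_{i\in I}U_i$. There is at most one such tuple, and none unless $\#I=1$.

If $\ell>0$, the call splits $B$ into an initial part $B^-$ and a final part $B^+$, each of size at most $2^{\ell-1}$. A recursive call *on* a part has level $\ell-1$, and its domains are intersected with that part. Arguments that we do not mention are inherited. There are three stages.

1. Make a call for the seats $I$ on $B^-$.
2. If Stage 1 returns the empty list, make a call for $I$ on $B^+$. Otherwise, pick one tuple $(x_i)_{i\in I}$ from that list. For each $i\in I$ separately, make a call for $I$ on $B^+$ in which $x_i$ is added to $Z_i$ and every $c$ with $s(x_i,c)\le\tau$ is deleted from $U_i$.
3. For each division of $I$ into a nonempty initial part $I^-$ and a nonempty final part $I^+$, make a call for $I^+$ on $B^+$. For each tuple $(y_j)_{j\in I^+}$ that it returns, make a call for $I^-$ on $B^-$. In this last call, delete from each $U_i$ every $c$ such that $s(c,y_j)\le w_{ij}$ for some $j\in I^+$. Append $(y_j)$ to each tuple that it returns.

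The call returns all $I$-tuples obtained in the three stages.

Deleting candidates from domains preserves the invariant. In Stage 2, the candidate $x_i$ belongs to the old domain $U_i$, so it has score above $\tau$ with every old witness. Thus $x_i$ is a new witness, and the deletion in that stage preserves the invariant.

**Correctness.** We prove by induction on $\ell$ that every returned list has two properties:

- it consists of acceptable tuples from $\prod_{i\in I}U_i$;
- it contains a substitute for every robust tuple in $\prod_{i\in I}U_i$.

Both are clear for $\ell=0$. For $\ell>0$, the first property follows from the induction hypothesis and the deletions in Stage 3. For the second, let $(a_i)$ be a robust tuple in $\prod_{i\in I} U_i$. If it lies in $B^-$, then Stage 1 returns a substitute.

Suppose that it lies in $B^+$. If Stage 1 returns nothing, then Stage 2 returns a substitute. Otherwise consider the chosen tuple $(x_i)$, which satisfies $x_i<a_i$ for all $i$. If $s(x_i,a_i)\le\tau$ for all $i$, then $(x_i)$ is itself a substitute. If $s(x_i,a_i)>\tau$ for some $i$, then our tuple survives the deletion in the call made for this $i$, and that call returns a substitute.

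Finally, suppose that the tuple meets both parts, in the seats $I^-$ and $I^+$. Its restrictions to $I^-$ and to $I^+$ are robust. Hence the call for $I^+$ returns a substitute $(y_j)$ for $(a_j)_{j\in I^+}$. For $i\in I^-$ and $j\in I^+$ we have $a_i<y_j$, because $a_i\in B^-$ and $y_j\in B^+$. Robustness gives $s(a_i,y_j)>w_{ij}$. Thus $(a_i)_{i\in I^-}$ survives the deletion for $(y_j)$, and the corresponding call returns a substitute for it. Appending $(y_j)$ gives a substitute for the whole tuple.

We start with level $h=\lceil\log m\rceil$, all $k$ seats, $B=U_i=C$, and $Z_i=\emptyset$. Unless outcome (i) occurs, a nonempty list gives outcome (ii) and an empty list gives outcome (iii).

**Running time.** Define the *weight* of a call as
$$\mu=\sum_{i\in I}(k+1-\#Z_i)-1\ \ge 0.$$
A call that reaches the three stages has $\mu\ge1$. Stage 1 makes one call of weight $\mu$. Stage 2 makes either one call of weight $\mu$ or at most $k$ calls of weight $\mu-1$. Stage 3 has at most $k-1$ divisions, and in each of them the weights $\mu^-$ and $\mu^+$ of the calls for $I^-$ and $I^+$ satisfy $\mu^-+\mu^+=\mu-1$.

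The *cost* of a call is the sum of $2^{\text{level}}$ over this call and all its descendants. We claim that a call of level $\ell$ and weight $\mu$ returns at most $(2k(\ell+1))^\mu$ tuples and has cost at most $2^\ell(2k(\ell+1))^\mu$.

This is clear for calls without descendants. For the others we use induction on $\ell$ and put $X=2k\ell$. At most one recursive call of weight $\mu$ returns a nonempty list. So the number of returned tuples is at most
$$X^\mu+kX^{\mu-1}+(k-1)X^{\mu-1}\le(X+2k)^\mu .$$
Each division in Stage 3 costs at most $2^{\ell-1}(X^{\mu^+}+X^{\mu^+}X^{\mu^-})\le2^\ell X^{\mu-1}$. Hence the cost of the call, divided by $2^\ell$, is at most
$$1+\tfrac12X^\mu+\tfrac12\big(X^\mu+kX^{\mu-1}\big)+(k-1)X^{\mu-1}\le X^\mu+2kX^{\mu-1}\le(X+2k)^\mu .$$
This proves the claim. If the computation stops early, the same bounds apply to the part executed.

The first call has weight $k^2+k-1$, so its cost is at most $2m(2k(h+1))^{k^2+k-1}$. Preparing the arguments of a call of level $\ell$ takes $O(k^22^\ell)$ steps. Every returned tuple comes from a separate tuple returned one level below. Therefore each level returns, in total, no more tuples than there are calls of level $0$. The number of steps is thus at most the cost times $O(k^2+kh)$, which is $m(k\log m)^{O(k^2)}$. $\square$

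For every $\mu\ge1$ we have $\log m=\mu\log(m^{1/\mu})\le\mu m^{1/\mu}$, and so $(\log m)^\mu\le\mu^\mu m$. The bound in Lemma 2 is therefore at most $2^{O(k^2\log k)}m^2$.

### 4.2 Maximizing the Smallest Score

*Proof of Theorem 1(a).* Apply Lemma 2 to the score of Max-$F$, with $w_{ij}=\tau$ for all $i<j$. Outcomes (i) and (ii) both give a committee of value above $\tau$.

Suppose that $\mathrm{OPT}>(1+\kappa)\tau$, and let $a_1<\dots<a_k$ be an optimal committee. If $i<j$ and $c>a_i$ substitutes for $a_j$, then $a_i<c\le a_j$ and $s(c,a_j)\le\tau$. Lemma 1 then forces $s(a_i,c)>\tau$, so the optimal committee is robust. Consequently, outcome (iii) proves that $\mathrm{OPT}\le(1+\kappa)\tau$.

Let $t_1<\dots<t_N$ be the distinct pair scores. We maintain indices $g\le g'$ and a committee of value at least $t_g$, such that $\mathrm{OPT}\le(1+\kappa)t_{g'}$. We start with $g=1$, $g'=N$, and any committee. While $g<g'$, we run the algorithm with $\tau=t_j$ for $j=\lfloor(g+g')/2\rfloor$. If it finds a committee, we keep that committee and set $g=j+1$. Otherwise we set $g'=j$. When $g=g'$, our committee is a $(1+\kappa)$-approximation.

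For MaxSwap we search over the integers $0,\dots,nm$ instead, and we compute each score in time $O(n)$ when it is needed. This takes $O(\log(nm))$ runs and gives the stated bound. $\square$

**Remark 1.** The proof uses nothing about elections beyond Lemma 1. For instance, it also gives an FPT $2$-approximation for choosing $k$ vertices of an acyclic digraph with nonnegative edge lengths so as to maximize their smallest directed distance. A topological order replaces the Borda order.

### 4.3 Evaluating the Whole Committee

A committee with one weak pair and many strong ones may still be a good committee. For MaxSwap scores, we can handle many ways of making this trade-off at once. We write $\mathbf 1$ for the all-ones vector.

**Definition 5 (Aggregator).** An *aggregator* is a function $A$ from nonnegative vectors indexed by pairs of seats to $\mathbb R_{\ge0}$. It is nondecreasing, is invariant under permuting the seats, and satisfies, for all $t\ge0$,
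$$A(\mathbf 1)=1,\qquad A(tx)=tA(x),\qquad A(x+t\mathbf 1)\le A(x)+t .$$
The *$A$-value* of a committee is $A$ applied to its vector of MaxSwap scores.

The minimum, the mean, the median, and every ordered weighted average with nonnegative weights summing to one are aggregators. So is the average, over the members, of each member's lowest score with another member.

**Theorem 2.** *Let $0<\varepsilon\le1$. In time $nm\,(k\log(nm)/\varepsilon)^{O(k^2)}$ one can compute a list of committees that contains, for every aggregator $A$ simultaneously, a committee whose $A$-value is within a factor $2+\varepsilon$ of the largest one.*

*Proof.* Put $\delta=\varepsilon/2$. Let $\Lambda$ consist of $0$ and of the numbers $\lceil(1+\delta)^j\rceil$, for $j=0,1,\dots$, that are at most $nm$. Then $\#\Lambda=O(\log(nm)/\varepsilon)$. For an integer $0\le t\le nm$, the largest element $\langle t\rangle\le t$ of $\Lambda$ satisfies $\langle t\rangle\ge t/(1+\delta)$.

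For every $\tau\in\Lambda$ and every vector $u$ with entries $u_{ij}\in\Lambda$, we run the algorithm of Lemma 2 with $w_{ij}=u_{ij}-1$. We list all committees found. This takes the stated time.

Fix $A$. Let $a_1<\dots<a_k$ have the largest $A$-value $A^*\le nm$, and let $\theta_{ij}=s(a_i,a_j)$. Consider the run with
$$\tau=\langle\lfloor A^*/2\rfloor\rangle,\qquad u_{ij}=\langle\theta'_{ij}\rangle,\quad\text{where }\theta'_{ij}=\max(0,\theta_{ij}-\tau).$$
If $i<j$ and $c>a_i$ substitutes for $a_j$, then Lemma 1 gives $s(a_i,c)\ge\theta'_{ij}>w_{ij}$. So $(a_i)$ is robust, and the run has outcome (i) or (ii).

In outcome (i), all scores are at least $\tau+1$, since they are integers. The $A$-value is then at least
$$\tau+1\ge\frac{\lfloor A^*/2\rfloor+1}{1+\delta}\ge\frac{A^*}{2+\varepsilon}.$$
In outcome (ii), the vector of scores is at least $u$. Since $A^*\le A(\theta'+\tau\mathbf 1)\le A(\theta')+\tau$, the $A$-value is at least
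$$A(u)\ge\frac{A(\theta')}{1+\delta}\ge\frac{A^*-\tau}{1+\delta}\ge\frac{A^*}{2+\varepsilon}.\qquad\square$$

For fixed $\varepsilon$ this is FPT time. Since the minimum is an aggregator, Theorem 1(b) shows that no factor below $2$ is possible for the whole class, unless $\mathrm{FPT}=\mathrm W[1]$.

## 5 Limits of Approximation

All our lower bounds come from one reduction from *Binary CSP*. An instance has variables with finite domains and $r\ge1$ constraints. Each constraint lists the allowed pairs of values for two distinct variables. The question is whether some assignment satisfies all constraints. We may assume that all domains and lists are nonempty and that every variable occurs in a constraint.

The problem generalizes Clique, so it is NP-hard and, with parameter $r$, W[1]-hard (Downey and Fellows, 1995). Under ETH, instances of size $N$ cannot be solved in time $f(r)N^{o(r/\log r)}$ for any function $f$. Marx (2010) proved this for Partitioned Subgraph Isomorphism with $r$ edges in the pattern graph, which is a special case.

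### 5.1 From Constraints to Elections

The construction has three integer parameters: an even $L\ge2$, an offset $\lambda\ge0$, and an even $T\ge2(\lambda+L)$.

**Main candidates.** Let $\Sigma$ be the alphabet whose symbols are all values and all allowed pairs, treated as distinct. The main candidates are divided into *classes*, and each of them carries a word in $\Sigma^L$.

- Each variable $X$ has a class with one candidate for each of its values. The word repeats this value $L$ times.
- Each constraint $e$ has a class with one candidate for each allowed pair $t$. The word repeats $t$ $L$ times.
- For each constraint $e$, each variable $X$ of $e$, and each $1\le i<L$, there is a class $(X,e,i)$ with one candidate for each allowed pair $t$ of $e$. The word consists of $i$ copies of $t$, followed by $L-i$ copies of the value that $t$ gives to $X$.

We *link* consecutive classes on each path $X,(X,e,1),\dots,(X,e,L-1),e$. The classes $(X,e,i)$ with odd $i$, and their members, are *high*. All others are *low*. Since $L$ is even, every link joins a low class and a high class.

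Let $K$ be the number of classes, so that $r\le K\le(2L+1)r$. Let $m_0$ be the number of main candidates. A *selection* contains one candidate from each class.

**Lemma 3.** *If the instance is satisfiable, then in some selection the words of every two linked candidates agree in $L-1$ positions. Otherwise, every selection has two linked candidates whose words agree in no position.*

*Proof.* Given a satisfying assignment, select its values and its pairs. The words at steps $i$ and $i+1$ of a path then differ only in position $i+1$.

Conversely, suppose that in some selection every two linked words agree somewhere. On the path from $X$ to $e$, each candidate specifies a value of $X$, and every single symbol of its word determines that value. Hence the value is the same along the whole path. The values selected for the variables thus agree with the allowed pairs selected for the constraints, so they satisfy the instance. $\square$

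**Voters.** Each voter $v$ gives each main candidate $a$ an integer *grade* $g_v(a)\in[0,T]$. Grades that we do not mention are $0$.

- For each position $j$ and symbol $\sigma$ there is a *symbol voter*. She gives grade $1$ to the low candidates that have $\sigma$ in position $j$, and to the high candidates that do not.
- One *offset voter* gives grade $\lambda$ to all low candidates.
- Each class has a *class voter*. She gives grade $T$ to its members. If the class is low, she also gives grade $T$ to the members of all classes linked to it.
- One *null voter* gives grade $0$ to everyone.

Thus $n=L\cdot\#\Sigma+K+2$. Put $d(a,b)=\sum_v\max(0,g_v(a)-g_v(b))$.

**Lemma 4.** *Let $a$ and $b$ be distinct main candidates.*

1. *If they are in the same class, then $d(a,b)\le L$.*
2. *If they are in distinct classes that are not linked, then $d(a,b)\ge T$.*
3. *If they are in linked classes and $a$ is low, then $d(b,a)\ge T$, and $d(a,b)$ equals $\lambda$ plus the number of positions in which their words agree.*

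*Proof.* Within a class, only symbol voters distinguish $a$ from $b$. Each position in which the words differ contributes $1$ to $d(a,b)$. This proves the first claim. In the second case, the class voter of $a$ gives $T$ to $a$ and $0$ to $b$.

In the third case, the class voter of $b$ gives $T$ to $b$ and $0$ to $a$. The only class voter who gives $T$ to $a$ is that of its own class, and she also gives $T$ to $b$. So class voters contribute nothing to $d(a,b)$. The offset voter contributes $\lambda$. The symbol voter for $(j,\sigma)$ contributes $1$ if both words have $\sigma$ in position $j$, and $0$ otherwise. $\square$

**Rankings.** Put $M=nm_0$ and add $MT$ *spacer* candidates, which all voters rank in the same order. A voter ranks a main candidate of grade $g$ above exactly $Mg$ spacers. Among main candidates of equal grade she ranks high ones above low ones, and otherwise uses any fixed order. The committee size is $k=K+1$.

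For main candidates $a$ and $b$, the contribution of voter $v$ to $D(a,b)$ is at least $M\max(0,g_v(a)-g_v(b))$ and exceeds this number by at most $m_0$. Therefore

$$M\,d(a,b)\le D(a,b)\le M\,(d(a,b)+1).\tag{2}$$

Moreover, if $a$ is low, $b$ is high, and $d(a,b)=0$, then every voter prefers $b$ to $a$.

We call a pair of candidates *weak* if at least one of the following holds:

- it is non-conflicting;
- both of its advantages are at most $M(L+1)$;
- $\lambda>0$ and one of its advantages is at most $M(\lambda+1)$.

**Lemma 5.** *If the instance is satisfiable, then there is a committee in which every pair has smaller advantage at least $M(\lambda+L-1)$ and larger advantage at least $MT/2$. Otherwise, every committee contains a weak pair.*

*Proof.* In the satisfiable case, take the selection from Lemma 3 and add the spacer $z$ that is $(MT/2)$-th from the bottom among the spacers. Pairs of main candidates satisfy the claim by Lemma 4, by (2), and because $T\ge2(\lambda+L)$. For a main candidate $a$, its class voter gives $D(a,z)\ge MT/2$, and the null voter gives $D(z,a)\ge MT/2$.

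In the unsatisfiable case, consider any committee. If it has two spacers, they are non-conflicting. If it has two members of one class, they form a weak pair by Lemma 4 and (2). Otherwise it consists of one spacer and a selection. By Lemmas 3 and 4, it then contains a low $a$ and a high $b$ with $d(a,b)=\lambda$. This pair is non-conflicting if $\lambda=0$, and it is weak by (2) if $\lambda>0$. $\square$

### 5.2 The Matching Lower Bound

*Proof of Theorem 1(b).* By Lemma 5, a satisfiable instance yields
$$\mathrm{OPT}\ge M\cdot F(\lambda+L-1,\,T/2).$$
We choose constants $L$, $\lambda$, and $T$, depending only on $F$ and $\rho$, so that this bound exceeds $\rho$ times the score of every weak pair.

Let $\kappa<\infty$. Choose an even $L$ with $(1+\kappa)L-2\kappa>\rho(L+\kappa)$, which is possible because $\rho<1+\kappa$. Put $\lambda=\lfloor L/\kappa\rfloor$. By monotonicity and (1), a weak pair has score at most
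$$M\max\big(L+1,\ \kappa(\lambda+1)\big)\le M(L+\kappa).$$
On the other hand,
$$\lim_{T\to\infty}F(\lambda+L-1,\,T/2)=\kappa(\lambda+L-1)\ge(1+\kappa)L-2\kappa>\rho(L+\kappa).$$
So every sufficiently large even $T$ works.

Let $\kappa=\infty$. Take $L=2$ and $\lambda=0$. A weak pair has score at most $3M$, and we choose an even $T\ge4$ with $F(1,T/2)>3\rho$.

In both cases, a $\rho$-approximation has no weak pair if the instance is satisfiable, and has one otherwise. Weak pairs can be recognized in polynomial time, so a $\rho$-approximation decides the instance. The construction takes polynomial time and $k=\Theta(r)$. All three lower bounds for Binary CSP therefore carry over. $\square$

For the three earlier rules other than MaxSwap, the same elections give a polynomial gap.

**Theorem 3.** *Fix $p>0$ and $0<\varepsilon<\min(1,p)$. It is NP-hard, and W[1]-hard with parameter $k$, to compute an $m^{1-\varepsilon}$-approximation for MaxNash or for MaxSum, or an $m^{p-\varepsilon}$-approximation for $p$-MaxPolar.*

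*Proof.* Take $L=2$, $\lambda=0$, and $T=2M^t$ for a positive integer constant $t$. Note that $M$ does not depend on $T$. We have $m_0\ge K\ge5$ and $n\ge7$, so $M\ge5n\ge35$. It follows that $m=m_0+2M^{t+1}\le M^{t+2}$.

In the satisfiable case, every pair in the committee from Lemma 5 is conflicting, with advantages at least $M$ and $M^{t+1}$. A weak pair either has score zero under all three rules or has both advantages at most $3M$. This gives the following bounds, where MaxPolar scores are multiplied by $(n(m-1))^p$.

| Rule | OPT, if satisfiable | Score of a weak pair | Ratio |
|---|---|---|---|
| MaxNash | $\ge M^{t+2}$ | $\le9M^2$ | $\ge M^{t-1}$ |
| MaxSum | $\ge M^{t+1}$ | $\le3Mn$ | $\ge M^{t-1}$ |
| $p$-MaxPolar | $\ge\frac2nM^{(t+1)p}$ | $\le(6M)^p$ | $\ge M^{(t-1)p-1}$ |

For a sufficiently large constant $t$, the first two ratios exceed $m^{1-\varepsilon}$ and the third exceeds $m^{p-\varepsilon}$. We conclude as in the preceding proof. $\square$

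## 6 Interpretation

Among the four earlier rules, only MaxSwap admits a constant factor in FPT time, unless $\mathrm{FPT}=\mathrm W[1]$. It is also the only one that fails matching domination (Delemazure et al., 2024). One might suspect that this axiom causes the hardness. To see that it does not, we recall the five axioms for pairs that Delemazure et al. established for MaxNash.

- **Reverse stability.** Reversing all votes does not change the winning pairs.
- **Conflict consistency.** If some pair is conflicting, then every winning pair is.
- **Antagonization consistency.** A winning pair still wins after every voter moves her preferred member of it to the top and the other member to the bottom.
- **Matching domination.** Let $\{a,b\}$ and $\{x,y\}$ be conflicting. Suppose a bijection $f:V\to V$ maps $V^{a\succ b}$ onto $V^{x\succ y}$ and satisfies $|v(ab)|\ge|f(v)(xy)|$ for all $v$, strictly for some $v$. Then $\{x,y\}$ does not win.
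- **Balance preference.** Suppose $\{a,b\}$ and $\{x,y\}$ have the same multiset of absolute rank differences, and $|D(a,b)-D(b,a)|<|D(x,y)-D(y,x)|$. Then $\{x,y\}$ does not win.

**Proposition 1.** *For every integer $q\ge1$, the rule Max-$F_q$ satisfies all five axioms.*

The proof is in Appendix A. By Theorem 1, the threshold of Max-$F_q$ is $1+2^{1/q}$. Within our family, the five axioms are therefore compatible with thresholds arbitrarily close to $2$. They are not compatible with the threshold $2$ itself, which belongs only to MaxSwap.

In particular, these axioms do not distinguish MaxHarmonic from MaxNash. Yet MaxHarmonic committees can be approximated within a factor of $3$ in FPT time, while MaxNash committees are hard to approximate within $m^{1-\varepsilon}$. The difference is that, under MaxNash, the preferences of one side can inflate a slight opposition from the other side without limit.

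## 7 Conclusions and Future Work

For every efficient conflict function, and assuming $\mathrm{FPT}\ne\mathrm W[1]$, we determined how well its max-min committee can be approximated in FPT time. The answer depends only on the amplification, and it singles out MaxSwap as the best-approximable rule of the family. For MaxSwap scores, nearly the same guarantee holds for all aggregators at once.

Our algorithms are exponential in $k$, and their worst-case bounds are large even for small committees. We have not settled whether MaxSwap admits some constant factor in time polynomial in $k$ as well. We also do not know whether particular aggregators, such as the mean, admit factors below $2$. Finally, it would be useful to compare MaxHarmonic with MaxNash and MaxSwap on real elections.

## Appendix A: Missing Proofs

### Proof of Proposition 1

**Reverse stability.** Reversing all votes exchanges $D(a,b)$ and $D(b,a)$, and $F_q$ is symmetric.

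**Conflict consistency.** The score of a pair is positive exactly when the pair is conflicting.

**Antagonization consistency.** Let $\{a,b\}$ be a winning pair, and move its members to the extremes. Neither of its advantages decreases. For a pair disjoint from $\{a,b\}$, neither advantage increases, so such a pair cannot overtake $\{a,b\}$.

Now let $c\notin\{a,b\}$. In the new profile, $V^{a\succ c}=V^{a\succ b}$ and $|v(ac)|\le|v(ab)|$ for every $v$. Hence $D(a,c)\le D(a,b)$ and $D(c,a)\le D(b,a)$, so $\{a,c\}$ scores at most as much as $\{a,b\}$. The same argument applies to $\{b,c\}$.

**Matching domination.** Summing the inequalities over each group of voters gives $D(a,b)\ge D(x,y)>0$ and $D(b,a)\ge D(y,x)>0$. At least one of the two comparisons between the pairs is strict. Since $F_q$ is strictly increasing in each argument when both are positive, $\{a,b\}$ has a higher score than $\{x,y\}$.

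**Balance preference.** The advantages of the two pairs have the same sum. Their absolute difference is smaller for $\{a,b\}$, so it is less than this sum, and $\{a,b\}$ is conflicting. If $\{x,y\}$ is non-conflicting, it has score zero and does not win. Otherwise we use the strict convexity of $t\mapsto t^{-q}$. For positive $t$ and $t'$ with a fixed sum, $t^{-q}+t'^{-q}$ is strictly increasing in $|t-t'|$. Thus $\{a,b\}$ again has the higher score. $\square$
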